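# Abstraction-based Control Is Complete up to Any Tolerance for Almost Every Continuous-Time Polynomial System with Constant Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When synthesis fails on a symbolic model, one generally cannot tell whether the grid is too coarse or no controller exists. We prove that refining the grid resolves this ambiguity for Lebesgue-almost every system $\dot x=f(x)+Bu$, where $f$ ranges over all polynomial maps of a fixed degree bound $d\ge2$. The dimension is arbitrary, one bounded input suffices, and no stability is assumed. Fix an initial state, a specification confining the state to a bounded set, and a tolerance $\epsilon>0$. For almost every plant, every sufficiently accurate symbolic model either yields a controller meeting the specification within $\epsilon$, or proves that no input meets it exactly. The guarantee is quantitative. In each compact subset of an explicit open set of full measure, the plants left undecided at accuracy $\delta$ have volume $O(\sqrt\delta+\delta/\epsilon^2)$, with a constant independent of the specification and its horizon. The results also cover Euler models with a sufficiently small step. For an unknown plant, the symbolic model can be computed from one trajectory that satisfies a rank condition and is measured accurately enough. The proof combines a heat flow on the coefficients of $f$ with a genericity theorem for singular trajectories that holds in each fixed degree.

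## 1. Introduction

Symbolic control replaces a continuous plant by a finite model, solves a game on that model, and refines the winning strategy to a controller [2]. Sound models exist under mild assumptions [5, 6]. Their weakness is that a lost game carries no information, and it may remain lost on every finer grid. Completeness is the guarantee that this does not happen.

Completeness is known for controllable linear systems [3], for incrementally stable systems [4], and for monotone systems with order-compatible specifications [11]. Convergence results are available for optimal stopping problems [10]. For general nonlinear plants, Liu [7, 8] proved *robust* completeness: one either finds a controller, or shows that none exists for the plant with an added disturbance. The second outcome does not settle the problem for the plant itself, as emphasized in [11]. This gap closes under a local controllability hypothesis along a trajectory realizing the specification [9].

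**Data-Driven Techniques.** Samari, Zaker and Lavaei [1] seek complete abstractions of unknown polynomial systems with a constant input matrix; see [21, 22] for related work. They obtain a simulation function and an interface from two trajectories, and fill in the symbolic transitions by restarting the plant at every grid point. Their conditions produce an identity
$$f(x)+Bu-f(\hat x)-B\hat u=F(x-\hat x)$$
with a constant matrix $F$. Consequently, $\ell^\top f$ is affine whenever $\ell^\top B=0$. For underactuated plants of degree at least two, this restricts the unknown coefficients to a null set. We ask what happens for the remaining coefficients.

**Original Contributions.** We consider $\dot x=f(x)+Bu$ with $\deg f\le d$, $d\ge2$, and inputs in a compact convex neighborhood of the origin. Specifications confine the state to a fixed ball.

1. We define an open set $\Omega$ of nondegenerate plants, and prove that it has full measure for every dimension, number of inputs and degree bound $d\geq 2$ (Theorem 3.2).
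2. In any compact subset of $\Omega$, the plants for which a model of accuracy $\delta$ can be inconclusive at tolerance $\epsilon$ have volume $O(\sqrt\delta+\delta/\epsilon^2)$. The bound is uniform over specifications and initial states (Theorem 3.5).
3. Given countably many specifications, grid refinement therefore settles each of them, up to any tolerance, for almost every plant and almost every initial state (Corollary 3.6). For a random plant with a bounded density, $O(\epsilon^{-2n})$ symbolic states suffice with any prescribed confidence. They can be computed from one sufficiently accurate, full-rank trajectory (Corollary 3.7).

Only the specification is relaxed. Both possible answers concern the true dynamics and the true input bounds. To our knowledge, no earlier result gives completeness for almost every member of a polynomial family of fixed degree.

Three restrictions should be noted. Our dictionary contains the constant monomial, which [1] omits. In discrete time, we cover Euler models, the form used in the case study of [1], but only for sufficiently small steps. Finally, we estimate the coefficients, so the method is indirect.

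The proof builds on several known ideas. Fast oscillations along an input direction $b$ generate the drift $\partial_b^2f$; this underlies the generalized Legendre–Clebsch condition [15] and the constructions in [16, 17]. Colonius and Kliemann [12] use a monotone parameter to identify chain control sets with closures of control sets, under an inner pair condition. Bonnard and Kupka [13] and Chitour, Jean and Trélat [14] prove that singular trajectories of generic *smooth* systems have minimal order. Their arguments perturb jets of high order, which a fixed degree does not allow. The two new ingredients here are a fixed-degree genericity theorem, and the use of the heat flow $e^{-s\partial_b^2}$ to pack disjoint copies of the undecided set into a bounded region.

## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbb B_r$ for the closed ball of radius $r$ centered at the origin. Lebesgue measure is denoted by $\operatorname{vol}$. For a vector $b$, we put $\partial_b^2f=D^2f[b,b]$.

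Throughout, we fix integers $n,m\ge1$ and $d\ge2$, numbers $h,R>0$, and a compact convex set $U\subset\mathbb R^m$ containing a ball $\mathbb B_\varrho$ with $\varrho>0$. Constants may depend on these data.

### 2.2. Polynomial Control Systems

**Definition 2.1 (Plant).** Let $\mathcal M(x)\in\mathbb R^M$ list all monomials of degree at most $d$ in $x\in\mathbb R^n$, including $1$. A plant is a matrix $\theta=[A\ \,B]\in\mathbb R^{n\times(M+m)}$ whose block $B$ has a nonzero first column $B_1$. We write $f=A\mathcal M$, $b=B_1/\|B_1\|$ and $\theta=(f,B)$. For $\tau=0$, or $\tau=h/L$ with $L$ a positive integer, its dynamics are
$$\dot x(t)=f(x(\underline t))+Bu(t),\qquad u(t)\in U. \tag{2.1}$$
If $\tau=0$, then $\underline t=t$ and inputs are measurable. If $\tau>0$, then $\underline t=\tau\lfloor t/\tau\rfloor$ and inputs are constant on each step.

Thus, (2.1) is either a differential equation or the linear interpolation of $x^+=x+\tau(f(x)+Bu)$. Let $\mathcal U$ be the set of admissible inputs on $[0,h]$. The solution on $[0,h]$ from $x$ under $u\in\mathcal U$ is the *segment* $\phi_\theta(x,u)$. We regard a trajectory as a sequence of consecutive segments.

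To exclude finite escape, we define $\phi_\theta$ using $\chi f$ in place of $f$. Here $\chi$ is a fixed smooth, compactly supported function equal to $1$ on $\mathbb B_{R+2}$. The specifications below cannot detect this modification.

**Definition 2.2 (Specification).** A specification $\varphi$ is any set of nonempty, finite or infinite sequences of continuous curves $[0,h]\to\mathbb B_R$. For $a\ge0$, the set $\varphi^a$ consists of the sequences that are termwise within distance $a$, in $\|\cdot\|_\infty$, of a member of $\varphi$ of the same length.

Safety, reach-while-avoid and sampled linear temporal logic properties within $\mathbb B_R$ are examples. Note that $(\varphi^a)^{a'}\subset\varphi^{a+a'}$.

### 2.3. Symbolic Models

**Definition 2.3 ($\delta$-Model).** A $\delta$-model of $\theta$ consists of finite sets $\hat X\subset\mathbb B_{R+2}$ and $\hat U\subset\mathcal U$, a quantizer $\Pi:\mathbb B_{R+2}\to\hat X$ fixing each point of $\hat X$, and continuous predicted segments $\hat\phi(\hat x,\hat u)$. For all $x\in\mathbb B_{R+2}$, we require:

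- **(M1)** $\|\Pi(x)-x\|\le\delta$;
- **(M2)** $\|\phi_\theta(x,\hat u)-\hat\phi(\Pi(x),\hat u)\|_\infty\le\delta$ for all $\hat u\in\hat U$;
- **(M3)** for every $u\in\mathcal U$, some $\hat u\in\hat U$ satisfies $\|\phi_\theta(x,u)-\hat\phi(\Pi(x),\hat u)\|_\infty\le\delta$.

Given $x_0\in\mathbb B_R$, the *initial states* are the points of $\hat X$ within $\delta$ of $x_0$. The *successors* of $(\hat x,\hat u)$ are the points of $\hat X$ within $2\delta$ of $\hat\phi(\hat x,\hat u)(h)$.

This is the usual over-approximating grid construction. A *path* is a finite or infinite sequence $(\hat x_k,\hat u_k)$ that starts at an initial state and follows successors. Its *trace* is the sequence of its predicted segments. A *strategy* uses the past symbolic states to choose the next input, and to declare whether that input is the last.

**Definition 2.4 (Conclusive Model).** Let $0<\delta\le\epsilon\le1$. A $\delta$-model passes

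- the *synthesis test* if, for some strategy, every maximal path consistent with that strategy has its trace in $\varphi^{\epsilon-\delta}$;
- the *refutation test* if no path has its trace in $\varphi^\delta$.

It is *conclusive* for $(\varphi,\epsilon,x_0)$ if it passes at least one test.

**Theorem 2.5 (Soundness).** *If the synthesis test is passed, a controller reading only $\Pi(x(kh))$, $k=0,1,\dots$, makes the trajectory from $x_0$ satisfy $\varphi^\epsilon$. If the refutation test is passed, no admissible input makes the trajectory from $x_0$ satisfy $\varphi$.*

*Proof.* Feed the quantized states to a winning strategy. Every predicted segment it uses lies in $\mathbb B_{R+1-\delta}$. By (M2), the true segment is within $\delta$ of the predicted one. By (M1), its quantized endpoint is a successor. Induction gives the first claim.

For the second claim, take a trajectory satisfying $\varphi$. Quantizing its states and applying (M3) gives a path with trace in $\varphi^\delta$. ∎

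**Remark 2.6 (Monotonicity).** Let $\delta\le\delta'\le\epsilon$. A $\delta$-model is also a $\delta'$-model, and both tests become harder: there are more initial states and successors, the synthesis target shrinks, and the set to be refuted grows. Hence an inconclusive $\delta$-model is an inconclusive $\delta'$-model. This remains true if $x_0$ is moved by at most $\delta'-\delta$.

### 2.4. Data-Driven Symbolic Models

Record $T$ exact state and input samples along one trajectory. Let $\mathcal N$ have columns $(\mathcal M(x(t_k)),u(t_k))$. Let $\mathcal O^+$ contain the corresponding measured derivatives, or difference quotients if $\tau>0$. Then
$$\mathcal O^+=\theta\mathcal N+\mathcal W,\qquad \|\mathcal W\|\le\bar w,$$
where $\bar w$ is a known noise bound.

**Lemma 2.7 (Data-based Model).** *Suppose that $\mathcal N$ has full row rank and $\bar e:=\bar w/\sigma_{\min}(\mathcal N)\le1$. Put $\hat\theta=\mathcal O^+\mathcal N^\dagger$. There is $C_0$, depending only on a bound for $\|\hat\theta\|$, with the following property. For every $\delta\in(0,1]$ with $\delta\ge C_0\bar e$, the data determine a $\delta$-model of $\theta$ with $O(\delta^{-n})$ states.*

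*Proof.* We have $\|\hat\theta-\theta\|\le\bar e$. Gronwall's inequality gives
$$\|\phi_\theta(x,u)-\phi_{\hat\theta}(x',u')\|_\infty\le C\Big(\bar e+\|x-x'\|+\sup_t\Big\|\int_0^t(u-u')\Big\|\Big).$$
Let $\hat X$ be a grid whose spacing is a small multiple of $\delta$. Averaging inputs over short intervals and rounding the averages to a finite subset of $U$ gives a finite set $\hat U$ that makes the last term as small as required. Take $\hat\phi=\phi_{\hat\theta}$, or a sufficiently accurate polygonal approximation of it. ∎

**Remark 2.8 (Rank Condition).** For almost every continuous-time plant, some trajectory from any given state achieves full rank with $T=M+m$. Let $f_d$ be the homogeneous part of degree $d$ of $f$. The Lie algebra of the system contains the constant fields $B_1,f_d(B_1),f_d(f_d(B_1)),\dots$. These span $\mathbb R^n$ for $f_d=(0,x_1^d,\dots,x_{n-1}^d)$ and $B_1=(1,0,\dots,0)$, and hence for almost every plant. By Krener's theorem [20], reachable sets then have interior points. A nonzero function $\alpha^\top\mathcal M(x)+\beta^\top u$ that vanishes on the samples collected so far is therefore nonzero at some reachable sample. Adding that sample increases the rank.

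> **Problem 2.9.** Without a stability assumption, determine how large the set of plants with an inconclusive $\delta$-model can be, and whether its volume tends to zero with $\delta$.

## 3. Completeness Framework

### 3.1. Nondegenerate Plants

**Definition 3.1 (Nondegeneracy).** A plant belongs to $\Omega$ if there is no solution on $[0,h]$ of
$$\dot x=f(x)+Bu,\qquad\dot\lambda=-Df(x)^\top\lambda,\qquad\lambda^\top B=0,\qquad\lambda^\top\partial_b^2f(x)=0 \tag{3.1}$$
with $x(t)\in\mathbb B_{R+1}$, $u(t)\in U$ measurable, and $\lambda\ne0$.

The set $\Omega$ is open. Indeed, normalize $\|\lambda(0)\|=1$. Along a convergent sequence of plants, solutions of (3.1) have a subsequence for which $(x,\lambda)$ converges uniformly and $u$ converges weakly-$*$. The limit again solves (3.1).

Definition 3.1 allows trajectories with uncontrollable linearization. It only excludes those along which an uncontrollable covector also annihilates $\partial_b^2f$.

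**Theorem 3.2 (Genericity in Fixed Degree).** *If the entries of $\theta$ are algebraically independent over $\mathbb Q$, then $\theta\in\Omega$. In particular, $\Omega$ has full measure.*

*Proof.* If $m\ge n$, then $B$ has rank $n$ and there is nothing to prove. Let $N=n-m\ge1$, and suppose that (3.1) has a solution. We will show that every polynomial perturbation of the plant can be absorbed by perturbing this solution. We then exhibit too many independent perturbations.

**Step 1: An analytic solution.** We use standard properties of semialgebraic sets [19]. Let $Z$ be the set of pairs $(x,\lambda)$ with $\lambda\ne0$ that satisfy the last two equations of (3.1). Among the semialgebraic subsets of $Z$ that the solution visits for a set of times of positive measure, choose $S$ of minimal dimension. By stratification, we may assume that $S$ is an analytic submanifold.

At almost every visiting time, the velocity is tangent to $S$. Hence the points of $S$ at which some $u\in\mathbb R^m$ gives a tangent velocity form a semialgebraic set visited for positive time. By minimality, this set has interior in $S$. The least-norm such $u$ is semialgebraic, and so is analytic on a nonempty open subset of $S$. Integrating gives an analytic solution of (3.1) on some interval, with unconstrained $x$ and $u$.

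Complete the columns of $B$ to a basis using standard basis vectors. In the resulting coordinates $x=(y,z)\in\mathbb R^N\times\mathbb R^m$, the image of $B$ is $\{y=0\}$ and $b$ points along $z_1$. Let $g(y,z)$ be the $y$-component of $f$. The change of coordinates is defined over $\mathbb Q(B)$, so the coefficients of $g$ are algebraically independent. We obtain an analytic arc satisfying
$$\dot y=g,\qquad\dot\lambda=-g_y^\top\lambda,\qquad\lambda^\top g_z=0,\qquad\lambda^\top g_{z_1z_1}=0,\qquad 0\ne\lambda\in\mathbb R^N. \tag{3.2}$$

**Step 2: Adapted functions.** Define
$$W=\operatorname{span}_t\dot y(t),\qquad V=\{v:\lambda(t)^\top v\equiv0\},$$
$$\kappa=\dim W,\qquad r=N-\dim V\ge1,\qquad\nu=\dim(V\cap W).$$
We use three spaces of functions of time:

- $\mathcal Y$, the affine functions of $y(t)$, of dimension $\kappa+1$;
- $\mathcal Y_V$, those whose linear part can be chosen to vanish on $V$, of dimension $\kappa-\nu+1$;
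- $\mathcal L$, the span of the components of $\lambda(t)$, of dimension $r$.

Place the time origin where their three Wronskians are nonzero. In each space, of dimension $q$ say, the nonzero elements then have exactly the vanishing orders $0,\dots,q-1$. Write $\operatorname{ord}$ for the vanishing order along the arc at $t=0$. Choose:

- affine functions $\eta_0=1,\eta_1,\dots,\eta_\kappa$ of $y$, with $\eta_j=t^j+O(t^{j+1})$;
- vectors $e_0,\dots,e_{r-1}$, with $\lambda^\top e_i=t^i+O(t^{i+1})$;
- functions $\pi_a=z_a-(\text{an affine function of }y)$, $1\le a\le m$, with $\operatorname{ord}\pi_a\ge\kappa+1$.

If $\kappa=0$, we claim that $z$ is constant, so that we may take $\pi_a=z_a-z_a(0)$, which vanishes on the arc. In this case $y\equiv y_0$, and $z(t)$ lies in
$$\{z:\ g(y_0,z)=0,\ \operatorname{rank}g_z(y_0,z)<N\}.$$
Homogenize these conditions in $z$. At infinity, they involve only the $N$ forms of degree $d$ in $z$ that occur in $g$. These forms are generic, so by Bertini's theorem they have no nonzero common complex zero with Jacobian rank below $N$. A complex projective variety missing a hyperplane is finite, which proves the claim.

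**Step 3: An upper bound on a rank.** Let $p(y,z)\in\mathbb R^N$ be a polynomial of degree at most $d$. Vary $(g,y,z,\lambda)$ in the direction $(p,\xi,\zeta,\mu)$, where $\xi,\zeta,\mu$ are formal power series in $t$. The first two equations of (3.2) linearize to
$$\dot\xi=p+\cdots,\qquad\dot\mu=-p_y^\top\lambda+\cdots. \tag{3.3}$$
Here $p$ and its derivatives are evaluated along the arc. Dots denote linear combinations of $\xi,\zeta,\mu$ with power series coefficients, and $\mu$ does not occur in the first equation. The variations of $\lambda^\top g_z$, $\lambda^\top g_{z_1z_1}$ and $\lambda^\top g$ are
$$\mathsf P=\lambda^\top p_z+\cdots,\qquad\mathsf Q=\lambda^\top p_{z_1z_1}+\cdots,\qquad\mathsf E=\lambda^\top p+\cdots.$$

Every series is uniquely the sum of an element of $\mathcal Y$ and a *remainder* of order at least $\kappa+1$. Let $\mathsf X$ collect the remainders of $\ell^\top\xi$ for $\ell\perp W$. Likewise, let $\mathsf L$ collect the remainders modulo $\mathcal L$, of order at least $r$, of $\mu^\top v$ for $v\in V$. The coefficient of order $q$ of a remainder depends only on coefficients of order at most $q$ of the series. Subscripts on these five symbols denote Taylor coefficients.

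Fix $K\ge0$. Given $(p,\xi(0),\mu(0),\zeta)$, solve (3.3). Let $\mathcal R(p,\xi(0),\mu(0),\zeta)$ list the coefficients of $\mathsf P,\mathsf Q$ through order $K$, and those of $\mathsf X,\mathsf L$ through order $K+1$. If $V=W\ne0$, include $\mathsf E_0$ as well; in that case $\lambda^\top g\equiv0$ along the arc. The map $\mathcal R$ is linear and depends on $\zeta$ only through order $K$.

For every $p$, some choice of the other arguments makes $\mathcal R$ vanish. To see this, use algebraic independence to choose a derivation $\mathsf D$ of the field $\mathbb R$ that sends each coefficient of $g$ to the corresponding coefficient of $p$. Apply $\mathsf D$ to Taylor coefficients, and put $(\xi,\zeta,\mu)=(\mathsf Dy,\mathsf Dz,\mathsf D\lambda)$. The Leibniz rule gives (3.3) and $\mathsf P=\mathsf Q=0$. It also gives $\mathsf E=0$ if $V=W$. Applied to $\ell^\top y=\text{const}$, it gives $\ell^\top\xi\in\mathcal Y$, so $\mathsf X=0$. Similarly, $\mathsf L=0$.

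The image of $\mathcal R(\cdot,0,0,0)$ is therefore contained in that of $\mathcal R(0,\cdot,\cdot,\cdot)$. The latter map has $2N+m(K+1)$ scalar arguments. Its kernel contains the scaling $(\xi,\zeta,\mu)=(0,0,\lambda)$. If $\kappa\ge1$, it also contains the independent time shift $(\dot y,\dot z,\dot\lambda)$. Hence
$$\operatorname{rank}\mathcal R(\cdot,0,0,0)\le m(K+1)+\begin{cases}2N-2,&\kappa\ge1,\\2N-1,&\kappa=0.\end{cases} \tag{3.4}$$

**Step 4: Test polynomials.** From now on, $\xi(0)=\mu(0)=0$ and $\zeta=0$. By (3.3),
$$\operatorname{ord}\xi\ge\operatorname{ord}p+1,\qquad\operatorname{ord}\mu\ge\min\{\operatorname{ord}(p_y^\top\lambda)+1,\ \operatorname{ord}p+2\}.$$
These inequalities give the following responses. In each case $0\le j\le\kappa$. In (b) and (c), we require $i\le r-1$, and also $i\le\kappa$ unless $\kappa=0$.

**(a)** Let $p=e\,\eta_\kappa\eta_j$ with $e\notin W$. Then $\mathsf X$ starts at order $\kappa+j+1$, with leading coefficient a nonzero multiple of $e$ modulo $W$. Both $\mathsf P$ and $\mathsf Q$ have order at least $j+1$.

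**(b)** Let $p=e_i\eta_j\pi_a$. Then $\mathsf P$ starts at order $i+j$, with leading coefficient the $a$-th unit vector. Both $\mathsf Q$ and $\mathsf L$ have larger order, and $\operatorname{ord}\mathsf X\ge\kappa+j+2$.

**(c)** Let $p=e_i\eta_j\pi_1^2$. Then $\mathsf Q$ starts at order $i+j$. Both $\mathsf P$ and $\mathsf L$ have larger order, and $\operatorname{ord}\mathsf X\ge2\kappa+3$. This polynomial is quadratic if $j=0$, and cubic otherwise.

**(d)** Let $p=e_{r-1}\eta_j\ell$. Here $\ell$ is one of the $\eta$'s or an affine function of $y$ vanishing on the arc, and
$$\operatorname{ord}\ell\ge\max\{j,\ r-1,\ \kappa+1-j\}.$$
Then $\operatorname{ord}\xi\ge\max\{r+j,\kappa+2\}$, and $\mu$ starts with a nonzero multiple of $t^{r+j}\nabla\ell$. Thus $\mathsf L,\mathsf P,\mathsf Q$ have order at least $r+j$, the coefficient $\mathsf L_{r+j}$ is a nonzero multiple of $\nabla\ell|_V$, and $\operatorname{ord}\mathsf X\ge\kappa+2$.

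We now select test polynomials whose responses are in echelon form and violate (3.4).

**Step 5: The case $\kappa\ge1$, $r\ge\kappa+1$, $N\ge\kappa+2$.** Take $K=2\kappa$ and consider the coefficients in the order
$$\mathsf Q_0,\ \mathsf P_0,\ \mathsf X_{\kappa+1},\ \mathsf P_1,\ \mathsf X_{\kappa+2},\ \dots,\ \mathsf P_\kappa,\ \mathsf X_{2\kappa+1},\ \mathsf P_{\kappa+1},\ \dots,\ \mathsf P_{2\kappa}.$$
Use (c) with $i=j=0$. Use (b) for every $a$, with $(i,j)=(0,0),\dots,(0,\kappa),(1,\kappa),\dots,(\kappa,\kappa)$. Use (a) for every $j$, with $e$ in a basis of a complement of $W$.

By Step 4, each response has its first nonzero entry in the indicated block, and responses starting in the same block have independent leading coefficients. The rank therefore exceeds $m(K+1)$ by at least $1+(N-\kappa)(\kappa+1)$. Both factors are at least two, so this number is at least $2N-1$. This contradicts (3.4).

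**Step 6: The remaining cases.** Now $\kappa=0$, or $r\le\kappa$, or $r=N=\kappa+1$. Take $K=r+\kappa-1$. Put $\mathsf E_0$ first if it is present, then $\mathsf X_{\kappa+1}$, and then the triples $\mathsf L_q,\mathsf Q_q,\mathsf P_q$ in increasing order of $q$.

Use (a) with $j=0$, giving $N-\kappa$ polynomials. Use (b) with one pair $(i,j)$ for each sum $0,\dots,K$ and every $a$, giving $m(K+1)$ polynomials. Use (c) with $j=0$, giving $r$ polynomials.

For (d), put $\nu'=\dim V-\nu$ and use:

- $\nu'$ affine functions vanishing on the arc whose differentials are independent on $V$, each with $0\le j\le\kappa$;
- $\ell=\eta_\kappa$ with $1\le j\le\kappa$, if $\nu\ge1$;
- $\ell=\eta_{\kappa-1}$ with $2\le j\le\kappa-1$, if $\nu\ge2$.

These choices are admissible, since $\nu\ge1$ forces $r\le\kappa$ in the present cases. Their differentials are independent on $V$. Indeed, a combination whose differential vanishes on $V$ gives an element of $\mathcal Y_V$ of order greater than $\kappa-\nu$. That element is zero, so the coefficients of $\eta_\kappa$ and $\eta_{\kappa-1}$ vanish, and then so do the others.

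The number of polynomials of type (d) is
$$D=\nu'(\kappa+1)+\kappa\,\mathbf 1_{\nu\ge1}+(\kappa-2)\,\mathbf 1_{\nu\ge2}.$$
All the selected responses are in echelon form. The rank thus exceeds $m(K+1)$ by at least $N-\kappa+r+D$. There are four possibilities.

- *$\kappa=0$.* Then $D=N-r$, and the excess is at least $2N$.
- *$\kappa\ge1$ and $V=0$.* If $d=2$, then $g_{z_1z_1}$ is a nonzero constant vector lying in $V$, which is impossible. If $d\ge3$, type (c) is available for all sums $i+j\le K$. This adds $\kappa$ polynomials, and the excess is at least $2N$.
- *$\kappa\ge1$, $V\ne0$ and $V\ne W$.* We have $D\ge\dim V+\kappa-1$. If $\nu'\ge1$, this follows from $D\ge\nu'+\kappa+\nu$. If $\nu'=0$, then either $\nu=1$ and $D=\kappa$, or $2\le\nu\le\kappa-1$ and $D=2\kappa-2$. The excess is at least $2N-1$.
- *$V=W\ne0$.* Then $D\ge2\kappa-2=\dim V+\kappa-2$. Add the constant polynomial $p=e_0$. It has $\mathsf E_0=1$, whereas all the other selected polynomials have $\mathsf E_0=0$. The excess is again at least $2N-1$.

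Each possibility contradicts (3.4). ∎

### 3.2. Interface Function

The operator $\partial_b^2$ is nilpotent on polynomials of degree at most $d$. The backward heat flow $f_s=e^{-s\partial_b^2}f$ therefore preserves this space and its volume. The next lemma shows that $f_s$, with a slightly stronger actuator, can follow any segment of $f$ while halving an error bound of order $s$.

**Lemma 3.3 (Interface).** *Let $\mathcal K\subset\Omega$ be compact. There are $c,C_1,s_0,\tau_0>0$ with the following property. Let*
$$\theta=(f,B)\in\mathcal K,\qquad\tau\le\tau_0,\qquad0<s\le s_0,\qquad\rho\ge1+C_1\sqrt s/\varrho,$$
*and put $\theta'=(f_s,\rho B)$. If $\bar x=\phi_\theta(\hat x,\hat u)$, with $\hat u\in\mathcal U$, lies in $\mathbb B_{R+1}$ and $\|x-\hat x\|\le cs$, then some $u\in\mathcal U$ satisfies*
$$\|\phi_{\theta'}(x,u)-\bar x\|_\infty\le C_1\sqrt s,\qquad\|\phi_{\theta'}(x,u)(h)-\bar x(h)\|\le cs/2. \tag{3.5}$$

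*Proof.* Constants denoted by $C$, and those in $O(\cdot)$, are uniform in $\theta$, $\bar x$, $s\le1$, $\tau$ and the frequency $\omega$ chosen below. Put
$$J(t)=Df(\bar x(\underline t)),\qquad q(t)=\partial_b^2f(\bar x(\underline t)),\qquad G(t)=[B\ \ q(t)].$$
Solutions of $\dot e(t)=J(t)e(\underline t)+F(t)$ satisfy
$$e(h)=\Phi_0e(0)+\int_0^h\Phi(t)F(t)\,dt.$$
For $\tau=0$, the matrix $\Phi(t)$ is the transition matrix from $t$ to $h$. For $\tau>0$, it is the product of the matrices $I+\tau J$ over the steps after the one containing $t$.

Call a function $\psi$ *slow* if it is bounded by $C$ and $\|\psi(t)-\psi(t')\|\le C(|t-t'|+\tau)$. The functions $J$, $q$ and $\Phi$ are slow.

*A uniform Gramian bound.* For sufficiently small $\tau$,
$$\Gamma=\int_0^h\Phi GG^\top\Phi^\top dt\succeq C^{-1}I.$$
Otherwise, take a sequence of counterexamples with $\tau\to0$ and $\lambda_{\min}(\Gamma)\to0$. Along a subsequence, the plants converge in $\mathcal K$, the segments converge uniformly, and the inputs converge weakly-$*$. The limit is a continuous-time segment with singular Gramian. A nonzero $\lambda_h\in\ker\Gamma$ gives the solution $\lambda(t)=\Phi(t)^\top\lambda_h$ of (3.1), a contradiction.

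*The input.* Put $e_0=x-\hat x$ and define
$$\begin{bmatrix}v_0(t)\\ \beta(t)\end{bmatrix}=-\frac1s\,G(t)^\top\Phi(t)^\top\Gamma^{-1}\Phi_0e_0.$$
Fix $c\le1$ so small that $\|v_0\|_\infty$ and $\|\beta\|_\infty$ are at most $1/2$. Then $\beta$ is slow, and
$$\Phi_0e_0+s\int_0^h\Phi\,(Bv_0+\beta q)\,dt=0. \tag{3.6}$$
The term $\beta q$ is not an available input, so we generate it by an oscillation.

Let $\omega$ be a positive integer and suppose that $\tau\le\omega^{-2}$. Divide $[0,h]$ into $\omega$ equal blocks. On the block starting at $t_l$, set
$$w(t)=2\sqrt{1+\beta(t_l)}\,\sum_{j=1}^{n+1}\alpha_j\sin(2\pi j\omega t/h).$$
Choose the unit vector $\alpha\in\mathbb R^{n+1}$ to satisfy the $n$ homogeneous linear equations
$$\int_0^h\Phi(t)J(t)b\,w(\underline t)\,dt=0. \tag{3.7}$$

The function $w$ vanishes at the ends of each block, and satisfies $|w|\le C$ and $|\dot w|\le C\omega$. On the block starting at $t_l$, the mean of $w$ is zero and the mean of $w^2/2$ is $1+\beta(t_l)$. Also, $|w(t)-w(\underline t)|\le C/\omega$. Freezing a slow function $\psi$ on each block therefore gives
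$$\sup_{t'}\Big\|\int_0^{t'}\psi(t)\,w(\underline t)\,dt\Big\|+\Big\|\int_0^h\psi(t)\Big(\frac{w(\underline t)^2}2-1-\beta(t)\Big)dt\Big\|\le\frac C\omega. \tag{3.8}$$

Let $\mathbf e=(1,0,\dots,0)/\|B_1\|$, so that $B\mathbf e=b$. Apply the input
$$u=(\hat u+v)/\rho,\qquad v=\sqrt s\,\dot w\,\mathbf e+sv_0.$$

*The error.* Write the resulting trajectory as $\bar x+\sqrt s\,wb+e$, so that $e(0)=e_0$. The terms containing $\dot w$ cancel, and $\|\dot e(t)\|\le C(\|e(\underline t)\|+\sqrt s)$. Hence $\|e\|_\infty\le C\sqrt s$. For small $s$, the trajectory stays where $\chi=1$.

Since $f_s=f-s\partial_b^2f+O(s^2)$, Taylor's formula gives
$$\dot e=Je+\sqrt s\,wJb+s\Big(\frac{w^2}2-1\Big)q+sBv_0+O\big(\sqrt s\,\|e\|+s^{3/2}\big), \tag{3.9}$$
where $e$ and $w$ on the right are evaluated at $\underline t$. The last three terms are $O(s)$. Integrating, and using (3.8) and Gronwall's inequality, improves the bound to
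$$\|e\|_\infty\le C(\sqrt s/\omega+s).$$
The remainder in (3.9) is thus $O(s/\omega+s^{3/2})$. Variation of constants and (3.6)–(3.8) now give
$$\|e(h)\|\le C(s/\omega+s^{3/2}).$$

Choose $\omega$ with $C/\omega\le c/4$. Then choose $s_0$ with $C\sqrt{s_0}\le c/4$, and $\tau_0\le\omega^{-2}$, both small enough for the preceding steps. Since $w(h)=0$, we obtain (3.5) and $\|v\|_\infty\le C_1\sqrt s$ for a suitable $C_1$. Convexity gives
$$\hat u+v\in U+\mathbb B_{C_1\sqrt s}\subset\rho U,$$
so $u$ takes values in $U$.

If $\tau>0$, replace $u$ by its average on each step. The states at multiples of $\tau$ do not change. Both segments are now linear interpolations of those states, so (3.5) persists. ∎

**Remark 3.4 (Interpretation of Lemma 3.3).** The relation $\|x-\hat x\|\le cs$ acts as an approximate alternating simulation relation, with interface $(x,\hat x,\hat u)\mapsto u$. Unlike the relation in [1], it links two different plants. The remaining margin $cs/2$ absorbs quantization errors at every step, over an infinite horizon.

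### 3.3. Completeness Guarantees

**Theorem 3.5 (Quantitative Completeness).** *For every compact $\mathcal K\subset\Omega$, there are $C,\tau_0>0$ such that the following holds. Let $\tau\le\tau_0$, let $\varphi$ be any specification, let $x_0\in\mathbb B_R$, and let $0<\delta\le\epsilon\le1$. Outside a Borel subset of $\mathcal K$ of volume at most*
$$C\Big(\sqrt\delta+\frac\delta{\epsilon^2}\Big),$$
*every $\delta$-model of every plant in $\mathcal K$ is conclusive for $(\varphi,\epsilon,x_0)$.*

*Proof.* Take the constants of Lemma 3.3. If $\delta>\epsilon/16$, the claim follows by taking $C\ge16\operatorname{vol}\mathcal K$. Suppose that $\delta\le\epsilon/16$, and put $\delta'=2\delta$.

Let $E_\delta$ be the set of pairs $(\theta,x_0)$ with an inconclusive $\delta$-model. A $\delta$-model of $\theta$ is a $\delta'$-model of every sufficiently close plant. By Remark 2.6,
$$E_\delta\subset H_\delta:=\operatorname{int}E_{\delta'},$$
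where the interior is relative to the set of all such pairs. For the given $x_0$, it suffices to bound the volume of the Borel set
$$H=\{\theta\in\mathcal K:(\theta,x_0)\in H_\delta\}.$$

Define
$$\sigma=\frac{12\delta'}c,\qquad\gamma=\frac{C_1\sqrt\sigma}\varrho,\qquad\mathcal T(f,B)=\big(e^{-\sigma\partial_b^2}f,\ e^\gamma B\big),$$
$$j_*=\Big\lfloor\min\Big\{\frac{s_0}\sigma,\ \frac{\epsilon^2}{4C_1^2\sigma},\ \frac1{\sqrt\sigma}\Big\}\Big\rfloor.$$
The map $\mathcal T$ leaves $b$ unchanged, so $\mathcal T^j(f,B)=(f_{j\sigma},e^{j\gamma}B)$. We claim that
$$\theta\in H,\quad1\le j\le j_*\qquad\Longrightarrow\qquad\mathcal T^j\theta\notin H. \tag{3.10}$$

Since $\theta\in H$, some $\delta'$-model of $\theta$ fails the refutation test. It has a path $(\hat x_k,\hat u_k)$ with trace in $\varphi^{\delta'}$. By (M2), the segments $\bar x_k=\phi_\theta(\hat x_k,\hat u_k)$ satisfy
$$(\bar x_k)_k\in\varphi^{2\delta'},\qquad\|\hat x_{k+1}-\bar x_k(h)\|\le3\delta'.$$
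In particular, they lie in $\mathbb B_{R+1}$.

Put $s=j\sigma$ and $\theta'=\mathcal T^j\theta$. Lemma 3.3 applies, because $s\le s_0$ and
$$e^{j\gamma}\ge1+j\gamma\ge1+C_1\sqrt s/\varrho.$$
Take any $\delta'$-model of $\theta'$, and denote its states by $\hat x_k'$. We construct a strategy maintaining $\|\hat x_k'-\hat x_k\|\le cs$.

Initially, this distance is at most $2\delta'\le cs$. At step $k$, take the input given by Lemma 3.3 for $x=\hat x_k'$, and replace it by a symbolic input using (M3). Every successor then satisfies
$$\|\hat x_{k+1}'-\hat x_{k+1}\|\le2\delta'+\delta'+\frac{cs}2+3\delta'\le cs.$$
The strategy stops when the given path stops. Its predicted segments are within $\delta'+C_1\sqrt s$ of the segments $\bar x_k$. Since $4\delta'\le\epsilon/2$ and $C_1\sqrt s\le\epsilon/2$, its traces lie in
$$\varphi^{3\delta'+C_1\sqrt s}\subset\varphi^{\epsilon-\delta'}.$$
These segments lie in $\mathbb B_{R+1}$, so successors always exist. Thus every $\delta'$-model of $\theta'$ passes the synthesis test, which proves (3.10).

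The map $\mathcal T$ is a diffeomorphism, so (3.10) shows that $H,\mathcal TH,\dots,\mathcal T^{j_*}H$ are pairwise disjoint. Since $j_*\sigma\le s_0$ and $j_*\gamma\le C_1/\varrho$, they all lie in a bounded set depending only on $\mathcal K$. The derivative of $\mathcal T$ is block triangular, with diagonal blocks $e^{-\sigma\partial_b^2}$ and $e^\gamma I$. Its determinant is $e^{nm\gamma}\ge1$. Therefore
$$(j_*+1)\operatorname{vol}H\le C.$$
The definition of $j_*$ gives the stated bound. ∎

**Corollary 3.6 (Almost-Everywhere Completeness).** *Fix a countable family of specifications. For almost every plant $\theta$, there are $\tau_\theta>0$ and a null set $Z_\theta\subset\mathbb B_R$ with the following property. For $\tau\le\tau_\theta$, $x_0\in\mathbb B_R\setminus Z_\theta$, every $\varphi$ in the family and every $\epsilon\in(0,1]$, all $\delta$-models with sufficiently small $\delta$ are conclusive. If $x_0$ is fixed in advance, the same conclusion holds at $x_0$ for almost every plant.*

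*Proof.* Write $\Omega$ as a countable union of compact sets $\mathcal K$. Fix one of them, together with $\tau\le\tau_0(\mathcal K)$, a specification in the family, and a rational $\epsilon$. There are countably many such choices.

If $(\theta,x_0)$ has inconclusive models for arbitrarily small $\delta$, Remark 2.6 places it in every $H_\delta$ with $\delta=2^{-k}\le\epsilon/16$. The intersection of these sets is Borel. By the proof of Theorem 3.5, its section at each $x_0$ is null in $\mathcal K$. Theorem 3.2 and Fubini's theorem give both claims for rational $\epsilon$. Finally, a conclusive model remains conclusive when $\epsilon$ increases. ∎

In particular, in the setting of Corollary 3.6, if any admissible input realizes $\varphi$, then every sufficiently accurate model yields a controller for $\varphi^\epsilon$.

**Corollary 3.7 (Random Plants and Noisy Data).** *Let $\theta$ have a bounded probability density, and let $\beta\in(0,1)$. There are $c_\beta,\tau_\beta>0$ such that, for each $\tau\le\tau_\beta$ and each $(\varphi,\epsilon,x_0)$, with probability at least $1-\beta$ every $c_\beta\epsilon^2$-model of $\theta$ is conclusive. On this event, any data satisfying the hypotheses of Lemma 2.7 with $C_0\bar e\le c_\beta\epsilon^2$ give a conclusive model with $O(\epsilon^{-2n})$ states.*

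*Proof.* Choose a compact $\mathcal K\subset\Omega$ of probability at least $1-\beta/2$. For $\delta=c_\beta\epsilon^2$, the volume in Theorem 3.5 is at most $C(\sqrt{c_\beta}+c_\beta)$. Choose $c_\beta\le1$ so that this contributes probability at most $\beta/2$. The theorem covers all $\delta$-models, so the data and noise may depend arbitrarily on $\theta$. ∎

**Remark 3.8 (Implementation of the Tests).** Suppose that $h$ and $R$ are rational, $U$ is a rational box, and $\theta$ is available to any requested precision. Let $\varphi$ be given by a finite automaton with Büchi and terminal states, whose transitions are labeled by sets of segments. Assume that membership of rational polygonal segments in the rationally inflated labels is decidable.

Both tests are then finite problems, and a winning strategy can be chosen with finite memory [18]. Repeatedly halving $\delta$ gives an algorithm whose answer is always correct and which terminates under Corollary 3.6. The algorithm uses neither the heat flow nor the constants of Theorem 3.5. Our size bound counts symbolic states only; the input set $\hat U$ may be much larger.

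## 4. Case Study

The following example shows that exceptional plants exist, even inside $\Omega$. Let $\tau=0$, $R=2$, $U=[-1,1]$, and
$$\dot y=z^2,\qquad\dot z=u. \tag{4.1}$$
Here $b=(0,1)$ and $\partial_b^2f=(2,0)$, so the plant is nondegenerate. Let $\varphi$ require the state to remain in $[-1,1]^2$ forever.

From any $x_0\in[-\tfrac12,\tfrac12]^2$, driving $z$ to zero at full speed increases $y$ by at most $1/24$. Thus $\varphi$ is realizable with a wide margin, and the refutation test always fails.

The synthesis test can nevertheless fail at every accuracy. For $\delta\le\epsilon/2$, regard any $\delta/4$-model as a $\delta$-model. As long as the predicted segments remain in $\mathbb B_{R+1}$, the point
$$\Pi\big(\hat\phi(\hat x,\hat u)(h)+(\tfrac32\delta,0)\big)$$
is a successor. The true $y$-coordinate never decreases, so the $y$-coordinate of this successor exceeds that of $\hat x$ by at least $\delta$. Every strategy therefore loses. The words "almost every plant" cannot be removed from Corollary 3.6.

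The heat flow changes the first equation of (4.1) to $\dot y=z^2-2s$. A sinusoid of amplitude $2\sqrt s$ in $z$ cancels the new drift on average. Modulating its amplitude moves $y$ in either direction at a speed of order $s$, which can offset errors of order $s$. Lemma 3.3 carries out this correction uniformly along all segments of a nondegenerate plant.

## 5. Conclusion

For continuous-time polynomial systems with a constant input matrix and bounded specifications, symbolic control is complete up to any tolerance outside a null set of plants and initial states. This holds for every dimension and every degree bound $d\ge2$, without incremental stability. On compact sets of nondegenerate plants, the undecided volume obeys a bound that does not depend on the specification. One sufficiently accurate trajectory of full rank provides the required model.

We do not know whether the rate $\sqrt\delta$ is optimal, and our constants are not explicit. General polynomial maps $x^+=f(x)+Bu$ and state-dependent input matrices remain open. For the former, fast oscillations are unavailable. For the latter, the corresponding second-order drift generally leaves the dictionary.

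## References

[1] B. Samari, M. Zaker, A. Lavaei. Abstraction-based control of unknown continuous-space models with just two trajectories. arXiv:2412.03892, 2024.

[2] P. Tabuada. *Verification and Control of Hybrid Systems: A Symbolic Approach.* Springer, 2009.

[3] P. Tabuada, G. J. Pappas. Linear time logic control of discrete-time linear systems. *IEEE Trans. Automat. Control* 51, 2006.

[4] G. Pola, A. Girard, P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44, 2008.

[5] M. Zamani, G. Pola, M. Mazo Jr., P. Tabuada. Symbolic models for nonlinear control systems without stability assumptions. *IEEE Trans. Automat. Control* 57, 2012.

[6] G. Reissig, A. Weber, M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automat. Control* 62, 2017.

[7] J. Liu. Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties. arXiv:1803.01387, 2018.

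[8] J. Liu. Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications. arXiv:1903.06368, 2019.

[9] J. Liu. Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability. *Proc. FORMATS*, 2021.

[10] G. Reissig, M. Rungger. Symbolic optimal control. *IEEE Trans. Automat. Control* 64, 2019.

[11] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, M. Arcak. Complete abstractions of monotone control systems: From model-based to data-driven systems. arXiv:2608.06689, 2026.

[12] F. Colonius, W. Kliemann. *The Dynamics of Control.* Birkhäuser, 2000.

[13] B. Bonnard, I. Kupka. Generic properties of singular trajectories. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 14, 1997.

[14] Y. Chitour, F. Jean, E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47, 2008.

[15] A. J. Krener. The high order maximal principle and its application to singular extremals. *SIAM J. Control Optim.* 15, 1977.

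[16] H. J. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *Proc. IEEE CDC*, 1991.

[17] V. Jurdjevic, I. Kupka. Polynomial control systems. *Math. Ann.* 272, 1985.

[18] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.

[19] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[20] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[21] M. Guo, C. De Persis, P. Tesi. Data-driven stabilization of nonlinear polynomial systems with noisy data. *IEEE Trans. Automat. Control* 67, 2022.

[22] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, A. Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908, 2026.
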